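\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Stochastic Steepest Descent with Friction]{Stochastic Steepest Descent with Friction Reaches Stationarity in Every Banach Space}
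\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{90C15, 62L20, 49M41, 60B12}
\keywords{steepest descent, Banach spaces, stochastic optimization, almost sure convergence, dry friction}

\begin{abstract}
Chada and Herbert showed that, under a sign condition, an expected directional derivative along their stochastic steepest descent method vanishes on a subsequence. This does not imply stationarity. We modify the method by averaging the sampled derivatives and adding one scalar variable, a speed which is subject to friction. The new method uses one sample per iteration and has no parameter other than the step sizes. We prove that the dual norm of the true derivative tends to zero almost surely, along the whole sequence, in every Banach space. No sign condition is needed, and the space need not be reflexive, separable or a dual space, nor have a dual of nontrivial type. The noise may be heavy tailed. We also bound the rate of convergence by the Monte Carlo error of the derivative, and we give conditions under which the iterates need not be assumed bounded. An example in $\ell^\infty$ shows that no schedule of step sizes, momentum and batch sizes alone has the same guarantee. The assumptions are verified for a nonlinear Laplace problem and a nonconvex problem in $W^{1,\infty}$.
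\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $\xx$ be a real Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Given a probability space $(\Omega,\F,\PP)$ and a function $j\colon\Omega\times\xx\to\R$, we wish to minimize
\begin{equation}
\label{eq:func}
\J(u):=\E[j(\cdot,u)],\qquad u\in\xx,
\end{equation}
using only samples $j_u(\xi,u)\in\xx^*$ of the derivative. Since $\J$ need not be convex, the natural goal is a sequence with $\|\J'(u_n)\|_*\to0$.

Motivated by shape optimization in $W^{1,\infty}$, Chada and Herbert \cite{CH} proposed the stochastic steepest descent method (SSD). It sets $u_{n+1}=u_n+t_nv_n$, where $v_n$ minimizes $j_u(\xi_n,u_n)[\cdot]$ over the unit ball. Write $T_N:=\sum_{n\le N}t_n$, and let $\F_n$ denote the history before step $n$. Their main theorem assumes that $\xx$ is a dual space, $j(\xi,\cdot)\in C^{1,1}_{\rm loc}$, the iterates are bounded, $\{t_n\}\in\ell^2\setminus\ell^1$, and
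\begin{equation}
\label{eq:sign}
\mathcal K_n:=\E[\J'(u_n)[v_n]\,|\,\F_n]\le0 .
\end{equation}
It concludes that $\J(u_n)$ converges, that $\liminf_n(-\mathcal K_n)=0$, and that $\min_{n\le N}(-\mathcal K_n)=\mathcal O(1/T_N)$. They ask when \eqref{eq:sign} holds and whether the $\liminf$ can be removed. A further difficulty, visible in their one-dimensional example, is that $\mathcal K_n$ can vanish far from any stationary point. To obtain stationarity one therefore has to change the method. We show that a small change settles all three points, with no condition on $\xx$.

\subsection{Literature review}
For stochastic gradient descent (SGD) in Euclidean space, almost sure convergence of the gradients is classical \cite{BT}. Almost sure rates of order $1/T_N$ for the least squared gradient can be found in \cite{SGD21}, and in \cite{GS} for Hilbert spaces. In Banach spaces there are results for convex problems in reflexive separable spaces \cite{BCCL} and for linear inverse problems \cite{JK}. Equations of contractive type are treated in \cite{KR}, under conditions on the noise or on the space.

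Cutkosky and Mehta \cite{CM20} showed that momentum corrects the bias of normalized stochastic gradients. They extended this to Banach spaces with a $2$-uniformly smooth dual in \cite{CM21}. Arbitrary norms are treated in \cite{Kov,Pet} in finite dimensions, at the price of a norm equivalence constant. The closest result known to us is due to H\"ubler, Pethick and Sra \cite{HPS}. If $\xx^*$ is $p$-uniformly smooth and the noise has $p$ moments, they obtain the rate $N^{-(p-1)/(3p-2)}$ in expectation for steepest descent with momentum, tuned to the horizon $N$. They also show that no dimension-free rate exists for the spectral norm. Li and Tan \cite{LT26} prove almost sure convergence of the whole gradient sequence for the matrix method Muon, in finite dimensions. These analyses rest on showing that the momentum approximates $\J'(u_n)$ in norm. In spaces such as $\ell^\infty$ this can fail, and so can the method, as we show in Section \ref{sec:counter}.

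The ingredients of our method have a long history. Averaging gradients on the time scale of the iterates appears in \cite{RS83,GRW}. Hypergradient descent \cite{Bay} adapts a step size by testing a fresh gradient against an earlier direction, and other scalar step controls for Muon are studied in \cite{Dem,Yuan}. The energy we use is modelled on that of the heavy ball \cite{Pol}, and dry friction is used for deterministic optimization in Hilbert spaces in \cite{AA}. What appears to be new is that friction on a scalar speed makes a \emph{one-sided} law of large numbers sufficient, and that this law requires no geometry.

\subsection{Main Theorem}
Our method is Algorithm \ref{alg:fssd}. Its assumptions are stated in Section \ref{sec:back}. In brief, (A1) says that the sampled derivative is continuous and unbiased. Assumption (A2) says that, on bounded sets, $\J'$ is $(p-1)$-H\"older and the noise has a bounded $p$-th moment, where $p\in(1,2]$. Assumption (A3) says that $j_u$ is Lipschitz in the mean on bounded sets.

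\begin{thm*}
Let $\xx$ be any Banach space, assume (A1) and (A2), and let $t_n\in(0,1]$ with $\{t_n\}\in\ell^p\setminus\ell^1$. Almost surely on the event that the iterates of Algorithm \ref{alg:fssd} are bounded, $\J(u_n)$ converges and
\[
\lim_{n\to\infty}\|\J'(u_n)\|_*=0 .
\]
If also (A3) holds and $t_n$ is nonincreasing, then almost surely on the same event
\[
\sum_{n\le N}t_n\|\J'(u_n)\|_*^2=\mathcal O\Big(1+\sum_{n\le N}t_n\,\rho\big(u_n,\lfloor1/t_n\rfloor\big)^2\Big),
\]
where $\rho(u,b)$ is the mean error of the Monte Carlo estimate of $\J'(u)$ from $b$ samples.
\end{thm*}

Our further contributions are the following.
\begin{itemize}
\item Boundedness need not be assumed if the constants are global and $\J$ is bounded below. The same is true if $\J$ is coercive, the constants grow polynomially and $t_n=1/n$ (Theorem \ref{thm:main}).
\item If $p=2$ and $\xx^*$ has type $2$, we obtain $\min_{n\le N}\|\J'(u_n)\|_*^2=o(1/T_N)$, the rate of SGD in Hilbert spaces. Any nontrivial type gives a polynomial rate (Corollary \ref{cor:type}).
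\item If $j(\xi,\cdot)\in C^{1,1}_{\rm loc}$ with nonrandom constants, a truncated version of the method needs only a first moment, for all $\{t_n\}\in\ell^2\setminus\ell^1$ (Theorem \ref{thm:L1}).
\item In $\ell^\infty$, every schedule of step sizes, momentum and batch sizes fails on some problem on which our method succeeds. Our method has no rate that is valid for all problems (Propositions \ref{prop:fail} and \ref{prop:slow}).
\end{itemize}

\subsection{Outline}
Section \ref{sec:back} sets out the assumptions and the algorithms. The convergence theory is in Section \ref{sec:theory}, and Section \ref{sec:app} applies it to three problems. Section \ref{sec:counter} contains the two counterexamples, and Section \ref{sec:conc} lists some open questions.

\section{Background material}
\label{sec:back}

Let $\xi_1,\xi_2,\dots$ be independent draws from $\PP$, and let $\F_n$ be the completion of $\sigma(\xi_1,\dots,\xi_{n-1})$. For random vectors, measurable always means strongly measurable. Each such vector lies almost surely in a separable subspace. We denote the noise by
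\[
\zeta(\xi,u):=j_u(\xi,u)-\J'(u).
\]
Fix $p\in(1,2]$ and a nondecreasing function $M\colon[0,\infty)\to[1,\infty)$, and put $\omega(s):=\max\{s,s^{p-1}\}$. We use the following assumptions.
\begin{itemize}
\item[(A1)] Each $j(\xi,\cdot)$ is continuously Fr\'echet differentiable and $\J$ is Fr\'echet differentiable. For each $u$, the map $j_u(\cdot,u)$ is Bochner integrable with mean $\J'(u)$.
\item[(A2)] Whenever $\|u\|,\|w\|\le R$,
\[
\|\J'(u)-\J'(w)\|_*\le M(R)\,\omega(\|u-w\|),\qquad \E\|\zeta(\cdot,u)\|_*^p\le M(R)^p .
\]
\item[(A3)] Whenever $\|u\|,\|w\|\le R$, we have $\E\|j_u(\cdot,u)-j_u(\cdot,w)\|_*\le M(R)\|u-w\|$.
\end{itemize}
Assumption (A3) is used only for rates. By (A1), $j_u$ is jointly measurable on $\Omega\times\xx_0$ for each separable subspace $\xx_0$. Conditional expectations given $\F_n$ may thus be computed by holding $u_n$ fixed. By (A1), (A2) and Vitali's theorem, $u\mapsto\zeta(\cdot,u)$ is continuous from $\xx$ to $L^1(\Omega;\xx^*)$. Integrating along a segment gives
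\begin{equation}
\label{eq:taylor}
|\J(w)-\J(u)-\J'(u)[w-u]|\le M(R)\|w-u\|\,\omega(\|w-u\|),\qquad \|u\|,\|w\|\le R.
\end{equation}

\begin{defn}[Monte Carlo error]
For $u\in\xx$ and an integer $b\ge1$, let
\[
\rho(u,b):=\E\Big\|\frac1b\sum_{i=1}^b\zeta(\xi_i,u)\Big\|_* .
\]
\end{defn}
A mean of $b+1$ terms is the average of its leave-one-out means, so $\rho(u,b)$ is nonincreasing in $b$.

\begin{defn}[Type]
The space $\xx^*$ has type $q\in(1,2]$ if there is $C_q$ such that $\E\|\sum_i\epsilon_iy_i\|_*^q\le C_q^q\sum_i\|y_i\|_*^q$ for all finite families $y_i\in\xx^*$, where the $\epsilon_i$ are independent uniform signs.
\end{defn}
A $q$-uniformly smooth space has type $q$. The duals of $\ell^\infty$, $L^\infty$ and $W^{1,\infty}$ have no type $q>1$.

Throughout, the step sizes $t_n\in(0,1]$ and the initial point $u_1$ are deterministic. We write $\Pi$ for the projection of $\R$ onto $[0,1]$. Algorithm \ref{alg:ssd} is the method of \cite{CH}, and Algorithm \ref{alg:fssd} is ours.

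\begin{algorithm}[h!]
\begin{algorithmic}[1]
\For{$n=1,2,\dots$}
\State draw $\xi_n$ and let $v_n$ minimize $j_u(\xi_n,u_n)[v]$ over $\|v\|\le1$.
\State $u_{n+1}=u_n+t_nv_n$.
\EndFor
\end{algorithmic}
\caption{Stochastic Steepest Descent (SSD)}
\label{alg:ssd}
\end{algorithm}

\begin{algorithm}[h!]
\begin{algorithmic}[1]
\State set $m_1=0\in\xx^*$ and $\lambda_1=0$.
\For{$n=1,2,\dots$}
\State choose an $\F_n$-measurable $v_n$ with $\|v_n\|\le1$ and $\mu_n:=-m_n[v_n]\ge\frac12\|m_n\|_*$.
\State draw $\xi_n$ and set $g_n=j_u(\xi_n,u_n)$.
\State $u_{n+1}=u_n+t_n\lambda_nv_n$.
\State $m_{n+1}=(1-t_n)m_n+t_ng_n$.
\State $\lambda_{n+1}=\Pi\big(\lambda_n-t_n(g_n[v_n]+\lambda_n+\frac12\mu_n)\big)$.
\EndFor
\end{algorithmic}
\caption{Stochastic Steepest Descent with Friction}
\label{alg:fssd}
\end{algorithm}

An exact steepest descent direction for $m_n$ is allowed in line 3, but a factor of two may be lost. The speed $\lambda_n$ is driven by the slope $-g_n[v_n]$, which is measured on a sample that played no part in choosing $v_n$. It is opposed by a viscous friction $\lambda_n$ and a dry friction $\mu_n/2$. Informally, the iterate keeps moving only while fresh samples confirm half of the slope that $m_n$ predicts. Otherwise it slows down and $m_n$ continues to average.

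\section{Theory}
\label{sec:theory}

In this section we analyse Algorithm \ref{alg:fssd}. Unless stated otherwise, (A1) and (A2) hold and $\{t_n\}\in\ell^p\setminus\ell^1$. We first check that line 3 can always be carried out.

\begin{proposition}
\label{prop:dir}
Let $m$ be a random vector in $\xx^*$, measurable with respect to a $\sigma$-algebra $\mathcal G$. There is a $\mathcal G$-measurable $v$ with $\|v\|\le1$ and $-m[v]\ge\frac12\|m\|_*$ almost surely.
\end{proposition}
\begin{proof}
The vector $m$ lies almost surely in a separable subspace $Y$. Choose $w_1,w_2,\dots$ in the unit ball of $\xx$ such that $\|y\|_*=\sup_iy[w_i]$ for all $y\in Y$. Take $v=-w_i$ for the first $i$ with $m[w_i]\ge\frac12\|m\|_*$.
\end{proof}

We use the notation
\[
\gamma_n:=\J'(u_n),\qquad\zeta_n:=g_n-\gamma_n,\qquad d_n:=m_n-\gamma_n,\qquad\bar\mu_n:=\min\{\mu_n,1\}.
\]
Since $\|u_{n+1}\|\le\|u_1\|+T_n$, these variables have finite $p$-th moments. We work on the event
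\[
\B:=\Big\{L<\infty,\ \inf_n\J(u_n)>-\infty\Big\},\qquad L:=\sup_n\big(M(\|u_n\|)+\|\gamma_n\|_*\big).
\]
By (A2) and \eqref{eq:taylor}, $\B$ contains the event that the iterates are bounded.

Split $\NN=\{1,2,\dots\}$ into blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$, where $n_1=1$ and $n_{k+1}$ is the least index for which $\sum_{n\in I_k}t_n\ge1$. The blocks are deterministic, and $1\le\sum_{n\in I_k}t_n\le2$. For a sequence $a=\{a_n\}$ in a normed space, define the seminorms
\[
S_k(a):=\max_{n\in I_k}\Big\|\sum_{i=n_k}^nt_ia_i\Big\| .
\]
Inside $S_k$ we write $\zeta$, $\zeta[v]$ and $\zeta[x]$ for the sequences $\{\zeta_n\}$, $\{\zeta_n[v_n]\}$ and $\{\zeta_n[x]\}$.

We need three standard tools. The first is a special case of the theorem of \cite{RS71}, and the second is essentially that of \cite{Chow}.

\begin{lem}[Robbins--Siegmund]
\label{lem:RS}
Let $V_n\ge0$ be adapted, with $\E[V_{n+1}|\F_n]\le V_n+a_n(1+V_n)$ for constants $a_n\ge0$ such that $\sum_na_n<\infty$. Then $V_n$ converges almost surely to a finite limit.
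\end{lem}

\begin{lem}
\label{lem:mart}
Let $Y_n\in L^p$ be real and $\F_{n+1}$-measurable, and let $\tilde Y_n:=Y_n-\E[Y_n|\F_n]$. Almost surely on the event $\{\sum_nt_n^p\E[|Y_n|^p|\F_n]<\infty\}$, the series $\sum_nt_n^p|Y_n|^p$ and $\sum_nt_n\tilde Y_n$ converge and $\{S_k(\tilde Y)\}\in\ell^2$.
\end{lem}
\begin{proof}
Fix $K\in\NN$ and multiply $Y_n$ by the $\F_n$-measurable indicator of the event $\{\sum_{i\le n}t_i^p\E[|Y_i|^p|\F_i]\le K\}$. As $K$ is arbitrary, it suffices to treat the modified sequence, for which $\sum_nt_n^p\E|Y_n|^p\le K$. This bound gives the first claim. Since $p\le2$, Burkholder's inequality \cite{Bur} gives
\[
\E\max_{a\le n\le b}\Big|\sum_{i=a}^nt_i\tilde Y_i\Big|^p\le c_p\sum_{i=a}^bt_i^p\,\E|Y_i|^p .
\]
So the martingale is bounded in $L^p$ and converges, and $\sum_k\E S_k(\tilde Y)^p<\infty$. Finally, $\ell^p\subset\ell^2$.
\end{proof}

\begin{lem}
\label{lem:avg}
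Suppose $y_{n+1}=(1-t_n)y_n+t_na_n$ in a normed space. For $i\le k$ and $n\in I_k$,
\[
\|y_n\|\le e^{i-k}\|y_{n_i}\|+6\sum_{l=i}^ke^{l-k}S_l(a).
\]
\end{lem}
\begin{proof}
For $n_l\le n\le n_{l+1}$, put $A_n=\sum_{s=n_l}^{n-1}t_sa_s$ and $P_n=\prod_{s=n_l}^{n-1}(1-t_s)$. The vector $z_n=y_n-P_ny_{n_l}-A_n$ vanishes at $n=n_l$ and satisfies $z_{n+1}=(1-t_n)z_n-t_nA_n$. Hence $\|z_n\|\le S_l(a)$, and so $\|y_n\|\le P_n\|y_{n_l}\|+2S_l(a)$. Now iterate over the blocks, using $P_{n_{l+1}}\le e^{-1}$ and $2e<6$.
\end{proof}

The next lemma takes the place of the sign condition \eqref{eq:sign}. It holds however poor the direction $v_n$ is for $\J$.

\begin{lem}[Energy inequality]
\label{lem:energy}
Let $E_n:=\J(u_n)+\frac12\lambda_n^2$ and $R_n:=\max\{\|u_n\|,\|u_{n+1}\|\}$. Then
\[
E_{n+1}\le E_n-t_n\lambda_n\big(\lambda_n+\tfrac12\bar\mu_n\big)-t_n\lambda_n\zeta_n[v_n]+t_n^p\big(M(R_n)+(2+\|g_n\|_*)^p\big).
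\]
\end{lem}
\begin{proof}
Put $\delta=-t_n(g_n[v_n]+\lambda_n+\frac12\bar\mu_n)$, $\lambda'=\Pi(\lambda_n+\delta)$ and $h=\lambda'-\lambda_n$. Since $\Pi$ is monotone, $0\le\lambda_{n+1}\le\lambda'$. The variational inequality for $\Pi$, tested at $0$, gives $h\lambda'\le\delta\lambda'$. Also $|h|\le\min\{|\delta|,1\}\le|\delta|^{p-1}$. Therefore
\[
\tfrac12\lambda_{n+1}^2-\tfrac12\lambda_n^2\le h\lambda'-\tfrac12h^2\le\delta\lambda_n+\delta h\le\delta\lambda_n+t_n^p(2+\|g_n\|_*)^p .
\]
By \eqref{eq:taylor}, $\J(u_{n+1})\le\J(u_n)+t_n\lambda_n\gamma_n[v_n]+M(R_n)t_n^p$. When we add the two inequalities, the terms containing $\gamma_n[v_n]$ cancel.
\end{proof}

We now collect what is needed about the noise. By Proposition \ref{prop:dir} there are $\F_{n_k}$-measurable vectors $x_k$ with
\begin{equation}
\label{eq:xk}
\|x_k\|\le1,\qquad\gamma_{n_k}[x_k]\ge\tfrac12\|\gamma_{n_k}\|_* .
\end{equation}

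\begin{lem}
\label{lem:noise}
Almost surely on $\B$, the following hold.
\begin{itemize}
\item[(N1)] The series $\sum_nt_n^p\|g_n\|_*^p$ and $\sum_nt_n\lambda_n\zeta_n[v_n]$ converge.
\item[(N2)] We have $\sup_kS_k(\zeta)<\infty$ and $S_k(\zeta[v])\to0$. For each integer $\kappa\ge0$, $S_{k+\kappa}(\zeta[x_k])\to0$ as $k\to\infty$.
\item[(N3)] If $u_n$ converges in norm, then $S_k(\zeta)\to0$.
\end{itemize}
\end{lem}
\begin{proof}
Every scalar sequence below has bounded conditional $p$-th moments on $\B$, so Lemma \ref{lem:mart} applies to it.

The sequences $\lambda_n\zeta_n[v_n]$ and $\zeta_n[v_n]$ are martingale differences. So is the sequence that equals $\zeta_n[x_k]$ for $n\in I_{k+\kappa}$, $k\ge1$, and vanishes on the first $\kappa$ blocks. Applying the lemma to these and to $\|g_n\|_*$ gives (N1) and the two limits in (N2). Applying it to $\|\zeta_n\|_*$ gives $S_k(\zeta)\le\sum_{n\in I_k}t_n\|\zeta_n\|_*\le2L+o(1)$.

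For (N3) we adapt the usual proof of Mourier's law of large numbers. Almost surely all iterates lie in one closed separable subspace $\xx_0$. By continuity, the set $\{\zeta(\cdot,u):u\in\xx_0\}$ is separable in $L^1(\Omega;\xx^*)$. It therefore lies in the closure of a countable set $\Psi$ of simple functions with mean zero. For $\psi\in\Psi$, apply the lemma to the finitely many coordinates of $\psi(\xi_n)$ and to $\|\zeta_n-\psi(\xi_n)\|_*$. Almost surely on $\B$, for all $\psi\in\Psi$ at once, we obtain
\begin{equation}
\label{eq:psi}
S_k(\zeta)\le\sum_{n\in I_k}t_n\,\E\big[\|\zeta_n-\psi(\xi_n)\|_*\,\big|\,\F_n\big]+o(1).
\end{equation}
The conditional expectation equals $\|\zeta(\cdot,u_n)-\psi\|_{L^1}$. If $u_n\to u_\infty$, it follows that $\limsup_kS_k(\zeta)\le2\|\zeta(\cdot,u_\infty)-\psi\|_{L^1}$. The infimum of the right-hand side over $\Psi$ is zero.
\end{proof}

Note that $S_k(\zeta)\to0$ is claimed only when the iterates converge. The following deterministic statement is the core of the paper. Its proof uses only the first inequality in (A2), and it does not depend on how $g_n$ is generated.

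\begin{proposition}
\label{prop:path}
Along any realization in $\B$ that satisfies (N1)--(N3), $\J(u_n)$ converges and $\|\gamma_n\|_*\to0$.
\end{proposition}
\begin{proof}
Define
\begin{gather*}
\sigma_k:=\sum_{n\in I_k}t_n\lambda_n,\qquad\theta_k:=\max_{n_k\le n,n'\le n_{k+1}}\|\gamma_n-\gamma_{n'}\|_*,\\
D_k:=\max_{n\in I_k}\|d_n\|_*,\qquad\Gamma_k:=\max_{n\in I_k}\|\gamma_n\|_* .
\end{gather*}
The iterates travel a distance at most $\sigma_k$ during block $k$, so $\theta_k\le L\omega(\sigma_k)$. Let $n_k^*$ minimize $\lambda_n$ over $I_k$. Then $\lambda_{n_k^*}\le\sigma_k$.

\emph{Step 1: dissipation.} The sequence $E_n$ is bounded below. By (N1), the last two terms in Lemma \ref{lem:energy} form convergent series. Hence $E_n$ converges, and
\begin{equation}
\label{eq:diss}
\sum_nt_n\lambda_n^2<\infty,\qquad\sum_nt_n\lambda_n\bar\mu_n<\infty .
\end{equation}
By the Cauchy--Schwarz inequality, $\sigma_k^2\le2\sum_{n\in I_k}t_n\lambda_n^2$. Thus $\{\sigma_k\}\in\ell^2$ and $\theta_k\to0$. For $n\in I_k$, \eqref{eq:taylor} gives
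\[
\tfrac12\lambda_n^2\le\tfrac12\sigma_k^2+|E_n-E_{n_k^*}|+L\sigma_k(1+\omega(\sigma_k)).
\]
So $\lambda_n\to0$, and therefore $\J(u_n)$ converges.

\emph{Step 2: a one-sided law of large numbers.} We claim that
\begin{equation}
\label{eq:onesided}
\liminf_{n\to\infty}\big(\|m_n\|_*-\tfrac12\|\gamma_n\|_*\big)\ge0 .
\end{equation}
We have $d_{n+1}=(1-t_n)d_n+t_n\zeta_n-(\gamma_{n+1}-\gamma_n)$. Lemma \ref{lem:avg}, with $a_n=\zeta_n-(\gamma_{n+1}-\gamma_n)/t_n$, yields
\begin{equation}
\label{eq:D}
D_k\le e^{1-k}\|d_1\|_*+6\sum_{l=1}^ke^{l-k}\big(S_l(\zeta)+\theta_l\big).
\end{equation}
In particular $D:=\sup_kD_k<\infty$ by (N2). Fix $\kappa\ge0$ and let $n\in I_{k+\kappa}$. The same lemma, applied to the scalar sequence $\{d_i[x_k]\}_i$, gives
\[
|d_n[x_k]|\le e^{-\kappa}D+6\sum_{l=k}^{k+\kappa}\big(S_l(\zeta[x_k])+\theta_l\big).
\]
By \eqref{eq:xk},
\[
\gamma_n[x_k]\ge\tfrac12\|\gamma_n\|_*-\tfrac32\|\gamma_n-\gamma_{n_k}\|_*\ge\tfrac12\|\gamma_n\|_*-\tfrac32\sum_{l=k}^{k+\kappa}\theta_l .
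\]
Both sums tend to zero as $k\to\infty$, by (N2) and Step 1. Since $\|m_n\|_*\ge\gamma_n[x_k]-|d_n[x_k]|$, the left-hand side of \eqref{eq:onesided} is at least $-e^{-\kappa}D$. Letting $\kappa\to\infty$ proves the claim.

\emph{Step 3: the case $\sum_nt_n\lambda_n=\infty$.} Fix $\varepsilon\in(0,1)$. By \eqref{eq:onesided}, every sufficiently large $n$ with $\|\gamma_n\|_*\ge\varepsilon$ has $\|m_n\|_*\ge\varepsilon/4$, and hence $\bar\mu_n\ge\varepsilon/8$. By \eqref{eq:diss}, the tails
\[
\beta_n:=\sum_{i\ge n}t_i\lambda_i\one\{\|\gamma_i\|_*\ge\varepsilon\}
\]
are finite and tend to zero. Since $\sum_it_i\lambda_i=\infty$, for each $n$ there is a first index $n'\ge n$ with $\|\gamma_{n'}\|_*<\varepsilon$. Then $\|u_{n'}-u_n\|\le\beta_n$, so $\|\gamma_n\|_*\le\varepsilon+L\omega(\beta_n)$. As $\varepsilon$ is arbitrary, $\|\gamma_n\|_*\to0$.

\emph{Step 4: a bound on $\Gamma_k$, valid in both cases.} For large $n$ we have $\lambda_{n+1}<1$, and then
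\[
\lambda_{n+1}\ge\lambda_n-t_n\big(\gamma_n[v_n]+\zeta_n[v_n]+\lambda_n+\tfrac12\mu_n\big).
\]
Moreover,
\[
-\gamma_n[v_n]-\tfrac12\mu_n=\tfrac12\mu_n+d_n[v_n]\ge\tfrac14\|m_n\|_*-\|d_n\|_*\ge\tfrac14\|\gamma_n\|_*-\tfrac54\|d_n\|_* .
\]
Together these give
\[
t_n\|\gamma_n\|_*\le5t_n\|d_n\|_*+4\big(\lambda_{n+1}-\lambda_n+t_n\lambda_n+t_n\zeta_n[v_n]\big).
\]
Sum over $n_k\le n<n_{k+1}^*$. This range contains $I_k$, so the sum on the left is at least $\Gamma_k-\theta_k$. For all large $k$ we obtain
\begin{equation}
\label{eq:Gamma}
\Gamma_k\le10(D_k+D_{k+1})+\theta_k+4\sigma_k+8\sigma_{k+1}+4S_k(\zeta[v])+4S_{k+1}(\zeta[v]).
\end{equation}

\emph{Step 5: the case $\sum_nt_n\lambda_n<\infty$.} Now $u_n$ converges in norm, so $S_k(\zeta)\to0$ by (N3). Then $D_k\to0$ by \eqref{eq:D}, and $\Gamma_k\to0$ by \eqref{eq:Gamma} and (N2).
\end{proof}

We can now state the main result in full.

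\begin{thm}
\label{thm:main}
Let $\xx$ be any Banach space, assume (A1) and (A2), and run Algorithm \ref{alg:fssd} with $\{t_n\}\in\ell^p\setminus\ell^1$.
\begin{itemize}
\item[(i)] Almost surely on $\B$, $\J(u_n)$ converges and $\|\J'(u_n)\|_*\to0$.
\item[(ii)] We have $\PP(\B)=1$ in each of the following cases:
\begin{itemize}
\item[(a)] $M$ is bounded and $\J$ is bounded below;
\item[(b)] $\J$ has bounded sublevel sets and $\sum_n\big(t_nT_nM(\|u_1\|+T_n)\big)^p<\infty$.
\end{itemize}
In case (b) the iterates are almost surely bounded.
\item[(iii)] Assume also that (A3) holds and $t_n$ is nonincreasing, and put $b_n:=\lfloor1/t_n\rfloor$. There are a universal constant $C$ and a random variable $Z$ such that, almost surely on $\B$, $Z<\infty$ and
\begin{equation}
\label{eq:rate}
\sum_{n\le N}t_n\|\J'(u_n)\|_*^2\le Z+C\sum_{n\le N}t_n\,\rho(u_n,b_n)^2\qquad\text{for all }N.
\end{equation}
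\end{itemize}
\end{thm}

The series in (b) converges, for example, when $t_n=1/n$ and $M$ grows polynomially.

\begin{proof}
Part (i) follows from Lemma \ref{lem:noise} and Proposition \ref{prop:path}.

For (ii), note that $\J$ is bounded below in case (b) as well, because it is bounded on bounded sets. Put $V_n=E_n-\inf\J$ and $M_n=M(\|u_1\|+T_n)$. Lemma \ref{lem:energy} and Minkowski's inequality give
\[
\E[V_{n+1}|\F_n]\le V_n+t_n^pH_n,\qquad H_n:=M_n+(2+\|\gamma_n\|_*+M_n)^p .
\]
Below, $c$ denotes a deterministic constant. In case (a), apply \eqref{eq:taylor} to steps of length $s=\sqrt{1+V_n}\ge1$ from $u_n$. This gives $s\|\gamma_n\|_*\le V_n+s^2\sup M$, so $H_n\le c(1+V_n)$. In case (b), $\|\gamma_n\|_*\le\|\gamma_1\|_*+M_n(1+T_n)$, so $H_n\le c(T_nM_n)^p$. In both cases Lemma \ref{lem:RS} shows that $V_n$ is almost surely bounded. This bounds $\gamma_n$ in case (a) and $u_n$ in case (b), which proves (ii).

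For (iii) we work on $\B$, with the notation of the proof of Proposition \ref{prop:path}. Let $\varepsilon_k$ denote a random sequence that is almost surely in $\ell^2$ and may change from line to line. By (A3), $\theta_k\le L\sigma_k$. By Step 1 and Lemma \ref{lem:mart}, the sequences $\sigma_k$, $\theta_k$ and $S_k(\zeta[v])$ are therefore in $\ell^2$. Put $\rho_k:=\rho(u_{n_k},b_{n_k})$. We first show that
\begin{equation}
\label{eq:S}
S_k(\zeta)\le8\rho_k+\varepsilon_k .
\end{equation}

For $n\in I_k$, let $\bar\zeta_n:=\zeta(\xi_n,u_{n_k})$ and $\eta_n:=\|\zeta_n-\bar\zeta_n\|_*$, and put $W_k:=S_k(\bar\zeta)$. By (A3), $\E[\eta_n|\F_n]\le2L\sigma_k$. Lemma \ref{lem:mart} then gives
\[
S_k(\zeta)\le W_k+\sum_{n\in I_k}t_n\eta_n\le W_k+4L\sigma_k+S_k(\tilde\eta)=W_k+\varepsilon_k .
\]

Next we use Yurinskii's martingale decomposition \cite[Chapter 6]{LT91}. For $n\in I_k$, define $Y_n$ by $t_nY_n=\E[W_k|\F_{n+1}]-\E[W_k|\F_n]$. Replacing $\bar\zeta_n$ by zero changes $W_k$ by at most $t_n\|\bar\zeta_n\|_*$ and produces a function of $(\xi_i)_{i\ne n}$. Hence $|Y_n|\le\|\bar\zeta_n\|_*+\E[\|\bar\zeta_n\|_*|\F_n]$. By Lemma \ref{lem:mart},
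\[
W_k\le\E[W_k|\F_{n_k}]+S_k(Y)=\E[W_k|\F_{n_k}]+\varepsilon_k .
\]

Given $\F_{n_k}$, the vectors $\bar\zeta_n$, $n\in I_k$, are independent, identically distributed and centred. For independent symmetric vectors, L\'evy's inequality \cite[Chapter 2]{LT91} bounds the mean of the largest norm of a partial sum by twice the mean norm of the full sum. Symmetrization costs another factor of two, so
\[
\E[W_k|\F_{n_k}]\le4\,\E\Big[\Big\|\sum_{n\in I_k}t_n\bar\zeta_n\Big\|_*\,\Big|\,\F_{n_k}\Big].
\]
Let $b=b_{n_k}$. Since $t_n$ is nonincreasing, $(bt_n)_{n\in I_k}$ lies in the polytope $\{a\in[0,1]^{I_k}:\sum_na_n\le2b\}$. Its extreme points are the indicators of sets with at most $2b$ elements. By Jensen's inequality, the sum of the $\bar\zeta_n$ over such a set has conditional mean norm at most $2b\,\rho(u_{n_k},2b)\le2b\rho_k$. Convexity now gives $\E[W_k|\F_{n_k}]\le8\rho_k$, which proves \eqref{eq:S}.

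Insert \eqref{eq:S} into \eqref{eq:D}. Convolution with $\{e^{-l}\}_{l\ge0}$ is bounded on $\ell^2$, so $D_k\le48\sum_{l\le k}e^{l-k}\rho_l+\varepsilon_k$. Using this boundedness once more in \eqref{eq:Gamma}, we find a universal $C_1$ and a finite random $Z_1$ with
\[
\sum_{k<K}\Gamma_k^2\le Z_1+C_1\sum_{k\le K}\rho_k^2\qquad\text{for all }K.
\]
Here $Z_1$ also absorbs the finitely many $k$ for which \eqref{eq:Gamma} may fail. For $k\ge2$ and $n\in I_{k-1}$, monotonicity of $\rho$ and (A3) give $\rho_k\le\rho(u_n,b_n)+2L\sigma_{k-1}$. Hence
\[
\rho_k^2\le2\sum_{n\in I_{k-1}}t_n\,\rho(u_n,b_n)^2+8L^2\sigma_{k-1}^2 .
\]
Finally, if $N\in I_K$, then $\sum_{n\le N}t_n\|\gamma_n\|_*^2\le2\sum_{k<K}\Gamma_k^2+2L^2$. These estimates combine to give \eqref{eq:rate}.
\end{proof}

\begin{cor}
\label{cor:type}
In the setting of Theorem \ref{thm:main}(iii), almost surely on the event $\B\cap\{\sum_nt_n\rho(u_n,b_n)^2<\infty\}$,
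\begin{equation}
\label{eq:little}
\min_{n\le N}\|\J'(u_n)\|_*^2=o(1/T_N).
\end{equation}
In particular, \eqref{eq:little} holds almost surely on $\B$ if $\xx^*$ has type $q\in(1,p]$ and also $\{t_n\}\in\ell^{3-2/q}$.
\end{cor}
\begin{proof}
By \eqref{eq:rate}, $\sum_nt_n\|\gamma_n\|_*^2<\infty$. For $N>i$ we have
\[
(T_N-T_i)\min_{n\le N}\|\gamma_n\|_*^2\le\sum_{n>i}t_n\|\gamma_n\|_*^2 .
\]
Let $N\to\infty$ and then $i\to\infty$ to obtain \eqref{eq:little}. Under type $q$, symmetrization gives $\rho(u,b)\le2C_qM(\|u\|)b^{1/q-1}$. Since $b_n\ge1/(2t_n)$, the second claim follows.
\end{proof}

\begin{remark}
For $p=2$ and type $q$, the choice $t_n=(n\log^2(n+2))^{-q/(3q-2)}$ gives
\[
\min_{n\le N}\|\J'(u_n)\|_*=o\big(N^{-(q-1)/(3q-2)}\log N\big).
\]
The exponent is that of \cite{HPS}. Here it holds almost surely along a single run, with type in place of uniform smoothness. On the other hand, \cite{HPS} needs only $q$ moments and does not use (A3). The rate in \cite{CH} concerns $-\mathcal K_n$ and is not directly comparable with \eqref{eq:little}. Without noise it is the faster one, while with noise it need not control $\J'$ at all.
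\end{remark}

\begin{remark}
If $\J$ is convex, then $\J(u_n)-\J(u)\le\|\gamma_n\|_*\|u_n-u\|$ for every $u$. So $\J(u_n)\to\inf\J$ almost surely on the event that the iterates are bounded, whether or not a minimizer exists.
\end{remark}

No moment condition is stated in \cite{CH}, where each sample is instead assumed to be smooth. With such an assumption, a first moment is enough for us, at the cost of a second derivative evaluation per sample.

\begin{thm}
\label{thm:L1}
Let $\xx$ be any Banach space and let $\{t_n\}\in\ell^2\setminus\ell^1$. Assume (A1) and, in place of (A2), that $\|j_u(\xi,u)-j_u(\xi,w)\|_*\le M(R)\|u-w\|$ for all $\xi$ and all $\|u\|,\|w\|\le R$. Put
\[
\tau_n:=\Big(\sum_{i\ge n}t_i^2\Big)^{-1/4},\qquad c_n(\xi):=j_u(\xi,u_1)\one\{\|j_u(\xi,u_1)\|_*>\tau_n\},
\]
and run Algorithm \ref{alg:fssd} with $g_n=j_u(\xi_n,u_n)-c_n(\xi_n)$. Almost surely on the event that the iterates are bounded, $\J(u_n)$ converges and $\|\J'(u_n)\|_*\to0$.
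\end{thm}
\begin{proof}
The first inequality in (A2) holds with $p=2$, and $u\mapsto\zeta(\cdot,u)$ is continuous into $L^1$. By Proposition \ref{prop:path} it suffices to verify (N1)--(N3), with $p=2$, on the event $R:=\sup_n\|u_n\|<\infty$.

We have $\tau_n\uparrow\infty$ and $t_n^2\tau_n^2\le2(\tau_n^{-2}-\tau_{n+1}^{-2})$, so $\sum_nt_n^2\tau_n^2<\infty$. For every $\xi$,
\[
\|j_u(\xi,u_n)-c_n(\xi)\|_*\le2RM(R)+\min\{\tau_n,\|j_u(\xi,u_1)\|_*\}.
\]
Thus Lemma \ref{lem:mart} applies to every scalar sequence in the proof of Lemma \ref{lem:noise}, and $\E[\|\zeta_n\|_*|\F_n]$ is bounded. This gives $\sum_nt_n^2\|g_n\|_*^2<\infty$, $\sup_kS_k(\zeta)<\infty$ and \eqref{eq:psi}.

The only new feature is the bias $\E[\zeta_n|\F_n]=-\bar c_n$, where $\bar c_n:=\E c_n$. By integrability,
\[
\E\|c_n\|_*\to0,\qquad\sum_n\|\bar c_{n+1}-\bar c_n\|_*\le\E\|j_u(\cdot,u_1)\|_*<\infty .
\]
The truncation adds at most $2\E\|c_{n_k}\|_*$ to the bounds for $S_k(\zeta[v])$ and $S_{k+\kappa}(\zeta[x_k])$, and to the right-hand side of \eqref{eq:psi}. So (N2) and (N3) hold. The bias contributes $-\sum_n\bar c_n[u_{n+1}-u_n]$ to the second series in (N1). This series converges by summation by parts, since $u_n$ is bounded and $\bar c_n$ tends to zero with bounded variation.
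\end{proof}

\section{Applications}
\label{sec:app}

We apply Theorem \ref{thm:main} to three problems. The first two are taken from \cite{CH}. Below, $U\subset\R^d$ is a bounded Lipschitz domain. In each case (A1) follows from the stated bounds by dominated convergence.

\subsection{Application 1}
Let $\xx=\R$ and $j(\xi,u)=(u-a(\xi))^2$, where $a$ is a uniform sign, so that $\J(u)=u^2+1$. It was observed numerically in \cite{CH} that Algorithm \ref{alg:ssd} misses the minimizer. Indeed, inside $(-1,1)$ it is the random walk $u_{n+1}=u_n+t_na(\xi_n)$, and $\mathcal K_n=0$. By Kolmogorov's inequality, the walk started at $\frac12$ stays in $(\frac14,\frac34)$ forever with probability at least $1-16\sum_nt_n^2$.

Assumptions (A1)--(A3) hold with $p=2$ and $M\equiv2$. So Algorithm \ref{alg:fssd} gives $u_n\to0$ almost surely, for every initial point and every $\{t_n\}\in\ell^2\setminus\ell^1$.

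\subsection{Application 2 (\texorpdfstring{$r$}{r}-Laplace)}
Let $r\in[2,\infty)$ and $\xx=W_0^{1,r}(U)$, with $\|u\|=\|\nabla u\|_{L^r}$. For random data $f\in L^{2(r-1)}(\Omega;W^{1,r}(U))$, set
\[
j(\xi,u)=\frac1r\int_U|\nabla(u+f(\xi))|^r\,{\rm d}x .
\]

\subsubsection{Verification of conditions}
Put $F=\|\nabla f\|_{L^r}$. For $\|u\|,\|w\|\le R$, H\"older's inequality gives
\begin{align*}
\|j_u(\xi,u)\|_*&\le(R+F)^{r-1},\\
\|j_u(\xi,u)-j_u(\xi,w)\|_*&\le(r-1)(R+F)^{r-2}\|u-w\| .
\end{align*}
So (A1)--(A3) hold with $p=2$ and $M(R)=c(1+R)^{r-1}$. By Jensen's inequality, $\J(u)\ge\frac1r(\|u\|-\E F)_+^r$. Hence case (b) of Theorem \ref{thm:main} applies with $t_n=1/n$.

The functional $\J$ is convex, continuous and coercive on a reflexive space, so it has a minimizer $u^*$. The standard inequality $(|y|^{r-2}y-|z|^{r-2}z)\cdot(y-z)\ge2^{2-r}|y-z|^r$ gives
\[
\|u_n-u^*\|^{r-1}\le2^{r-2}\|\J'(u_n)\|_* .
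\]
Therefore $u_n\to u^*$ strongly in $W_0^{1,r}(U)$, almost surely. No hypothesis on the trajectory remains to be checked.

\subsection{Application 3 (a nonconvex problem in \texorpdfstring{$W^{1,\infty}$}{W(1,infinity)})}
Let $\xx$ be the space of Lipschitz functions on $\overline U$ that vanish on $\partial U$, with $\|u\|=\|\nabla u\|_{L^\infty}$. It is neither reflexive nor separable, and its dual has no nontrivial type. Given a Lipschitz function $f$ and a nonnegative coefficient $a\in L^p(\Omega;L^1(U))$, set
\[
j(\xi,u)=\int_Ua(\xi,x)\,\Phi(\nabla u+\nabla f)\,{\rm d}x,\qquad\Phi(z)=\log(1+|z|^2).
\]

\subsubsection{Verification of conditions}
Since $|\nabla\Phi|\le1$ and $\nabla\Phi$ is $2$-Lipschitz,
\[
\|j_u(\xi,u)\|_*\le\|a(\xi)\|_{L^1},\qquad\|j_u(\xi,u)-j_u(\xi,w)\|_*\le2\|a(\xi)\|_{L^1}\|u-w\| .
\]
So (A1)--(A3) hold with constant $M$, and $\J\ge0$. By case (a), $\|\J'(u_n)\|_*\to0$ almost surely for every $\{t_n\}\in\ell^p\setminus\ell^1$. Moreover,
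\[
\rho(u,b)\le\E\Big\|\frac1b\sum_{i=1}^ba(\xi_i)-\E a\Big\|_{L^1}\le\frac1{\sqrt b}\int_U\big(\operatorname{Var}a(\cdot,x)\big)^{1/2}\,{\rm d}x .
\]
If the last integral is finite and $t_n$ is nonincreasing, the Hilbert space rate \eqref{eq:little} holds here as well.

\section{Counterexamples}
\label{sec:counter}

Both examples are set in $\ell^\infty$ over a countable index set, and all sampled derivatives are finitely supported. For such a functional $m$ we use the usual steepest descent direction $-\sgn(m)$, taken coordinatewise with $\sgn(0)=0$.

\subsection{Momentum and batches do not suffice}
Fix step sizes $t_n>0$ with $\sum_nt_n=\infty$, batch sizes $B_n\in\NN$, and weights $w_{n,i}\ge0$ with $\sum_{i\le n}w_{n,i}>0$. Let $\bar g_n$ be the mean of $B_n$ fresh samples of $j_u(\cdot,u_n)$, and consider
\begin{equation}
\label{eq:plain}
u_1=0,\qquad u_{n+1}=u_n-t_n\sgn\Big(\sum_{i\le n}w_{n,i}\bar g_i\Big).
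\end{equation}
This covers Algorithm \ref{alg:ssd}, its versions with growing batches, and the momentum method of \cite{CM20,HPS} in this norm.

\begin{proposition}
\label{prop:fail}
For every such schedule and every $\delta\in(0,1)$, there is a problem on $\ell^\infty$ with the following properties. The functional $\J$ is bounded, and (A1)--(A3) hold with $p=2$ and $M$ a universal constant. With probability at least $1-\delta$, the iterates \eqref{eq:plain} satisfy $\|\J'(u_n)\|_*\ge\frac12$ for all $n$.
\end{proposition}
\begin{proof}
Write $u=(z,(y_{k,l})_{k\in\ZZ,\,l\in\NN})$ and $T_0=0$. The sets $A_k=\{n:|T_{n-1}-k|<1\}$ are finite. Put $Q_k=\sum_{n\in A_k}B_n$, and choose integers
\[
N_k\ge\max\{1,\,2Q_k,\,2^{|k|+1}Q_k^2/\delta\}.
\]
A sample is a sequence $\xi=(\xi^k)_{k\in\ZZ}$ of independent labels, with $\xi^k$ uniform on $\{1,\dots,N_k\}$. Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_k\chi(\cdot-k)=1$, and set
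\[
j(\xi,u)=-\arctan z+\sum_{k\in\ZZ}\chi(z-k)\sin y_{k,\xi^k}.
\]
Near any point, at most two terms of the sum are nonzero. So $j(\xi,\cdot)$ and its first two derivatives are bounded by a universal constant, and $j_u(\cdot,u)$ takes finitely many values. The assumptions follow.

Consider the event that, for each $k$, the $k$-th labels of the $Q_k$ samples drawn at the steps in $A_k$ are distinct. Its complement has probability at most $\sum_kQ_k^2/(2N_k)\le\delta$. On this event we prove two statements by induction on $n$. First, the $z$-coordinate of $u_n$ equals $T_{n-1}$. Second, the $(k,l)$-coordinates of $u_n$ and of $\bar g_1,\dots,\bar g_{n-1}$ vanish unless $l$ was drawn as a $k$-th label at a step $i<n$ with $i\in A_k$.

Both hold for $n=1$. At step $n$, only those $k$ with $n\in A_k$ contribute to $\bar g_n$. For these $k$ the labels are new, so the sampled coordinates $y_{k,\xi^k}$ are zero. The $z$-component of $\bar g_n$ is therefore $-1/(1+T_{n-1}^2)<0$. The same was true at all earlier steps, so $z$ increases by $t_n$. The other nonzero components of $\bar g_n$ lie at the newly sampled coordinates. This completes the induction.

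For each $k$, at least $N_k/2$ of the coordinates $y_{k,1},\dots,y_{k,N_k}$ thus remain zero forever. Hence, at every iterate,
\[
\|\J'(u_n)\|_*\ge\sum_k\chi(z-k)\,\frac1{N_k}\sum_{l=1}^{N_k}|\cos y_{k,l}|\ge\frac12 .\qedhere
\]
\end{proof}

The iterates of \eqref{eq:plain} are unbounded in this example. The problem nevertheless falls under case (a) of Theorem \ref{thm:main}, so Algorithm \ref{alg:fssd} gives $\|\J'(u_n)\|_*\to0$ almost surely.

\subsection{There is no universal rate}
Some problem-dependent quantity such as $\rho$ must appear in \eqref{eq:rate}. The reason is that unsampled coordinates cannot be corrected, which is also the idea behind the finite-horizon lower bounds in \cite{HPS}.

\begin{proposition}
\label{prop:slow}
Let $\varepsilon_N\to0$. There is a problem on $\ell^\infty$, with $\J$ bounded and (A1)--(A3) valid for $p=2$ and $M\equiv2$, with the following property. For any step sizes, Algorithm \ref{alg:fssd} with $u_1=0$ and $v_n=-\sgn(m_n)$ satisfies $\min_{n\le N}\|\J'(u_n)\|_*\ge\varepsilon_N$ for all large $N$.
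\end{proposition}
\begin{proof}
Choose $N_1<N_2<\cdots$ such that $\varepsilon_N\le2^{-k-2}$ for $N>N_k$. Let $\pi$ be the mixture, with weights $2^{-k}$, of the uniform distributions on $\{1,\dots,2N_k\}$, $k\ge1$. Take $\xi\sim\pi$ and $j(\xi,u)=\sin u(\xi)$. Then $\|\J'(u)\|_*=\sum_l\pi_l|\cos u(l)|$. The iterate $u_n$ has at most $n$ nonzero coordinates, so $\|\J'(u_n)\|_*\ge2^{-k-1}$ for $n\le N_k$. For $N_{k-1}<N\le N_k$, this bound is at least $\varepsilon_N$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

With an averaged derivative and one scalar speed, stochastic steepest descent reaches stationarity almost surely in every Banach space. Dry friction allows the iterates to travel only a finite distance through regions where the derivative is large. If the total distance is infinite, this forces the derivative to zero. If it is finite, the iterates converge and the ordinary law of large numbers applies. Several questions remain open.
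\begin{itemize}
\item In shape optimization the space of admissible directions changes with the domain. The average $m_n$ would then have to be transported between iterates.
\item Assumption (A1) requires strongly measurable derivatives. This excludes, for example, evaluation at a uniformly distributed point on $C([0,1])$.
\item Proposition \ref{prop:fail} uses an unbounded trajectory. It would be interesting to characterize the spaces in which momentum alone suffices when the iterates are bounded.
\item Our results are asymptotic and we report no computations. The practical cost of the phases in which $\lambda_n$ is small deserves a numerical study.
\end{itemize}

\end{document}
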